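# FLATNESS WITH SHORT MEMORY: TIME-INVARIANT CHARTS OF THE TRAJECTORY MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that every smooth control system with $m$ inputs is flat, in a relaxed sense, near an equilibrium with controllable linearization. Its small trajectories with sufficiently differentiable inputs correspond one-to-one to $m$ free signals. The correspondence is time-invariant, and both it and its inverse read only an arbitrarily short, two-sided window of time. The two maps are Hölder continuous, with an exponent that tends to one as more derivatives are required. For exponents above $1/\sqrt2$, controllability of the linearization is also necessary. A time-invariant projection operator with finite memory follows. Infinite differentiability is in general impossible: among analytic single-input systems with controllable linearization, only the feedback linearizable ones have a $C^\infty$ parametrization of this kind.

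**Keywords:** trajectory manifold, nonlinear projection operators, differential flatness, finite memory, linearization.

## 1. PROBLEM SETTING

We consider systems

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\qquad f(0,0)=0, \tag{1}$$

with $f$ of class $C^\infty$ near the origin and linearization $(A,B)$ there. To optimize over the trajectories of (1) without constraints, one needs to parametrize them by free signals. There are two standard ways to do this.

The projection operator approach (Hauser, 2002; Hauser and Meyer, 1998) sends a curve $(\alpha,\mu)$ to the trajectory produced by the feedback $u=\mu+K(\alpha-x)$. It asks only for stabilizability. The price is infinite memory: a change in the curve generally affects the trajectory forever after.

Differential flatness (Fliess et al., 1995) has no memory. The trajectory at time $t$ is a fixed function of finitely many derivatives of a free signal $y(t)\in\mathbb R^m$, and $y(t)$ is recovered from the trajectory in the same way. But flatness is exceptional (Rouchon, 1994). With one input it amounts to static feedback linearizability (Charlet et al., 1989), which already fails for the ball and beam (Hauser et al., 1992). Ollivier (2022) records a folklore conjecture that all controllable systems become flat if infinitely many derivatives are allowed.

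We ask how much memory is needed, keeping the other features of flatness: exactness, time invariance, $m$ free signals, and locality in both directions.

Trajectories are considered on closed intervals $I$, bounded or not. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the $L_\infty$ norm, and $\|y\|_r=\max_{j\le r}\|y^{(j)}\|$ for the norm of $W^{r,\infty}$. Let $I_L$ be $I$ shortened by $L$ at each finite end. An operator has **memory $L$** if it takes curves on $I$ to curves on $I_L$ and commutes with time shifts and with restriction to subintervals. Its output at time $t$ is thus given by one fixed rule applied to its argument on $[t-L,t+L]$. Identities between operators are understood on the interval where both sides are defined.

As in flatness theory, inputs will have several derivatives. An **extension** of (1) consists of a linear feedback $u=Kx+G\tilde u$, with $G$ invertible, and a chain of integrators in front of each $\tilde u_i$. If $(A,B)$ is controllable, the feedback and the state coordinates can be chosen so that the linearization consists of chains of lengths $\kappa_1,\dots,\kappa_m\ge0$ (Brunovský, 1970). Put $\nu=\max\kappa_i\le n$. The **extension of order $r\geq\nu$** adds $r-\kappa_i$ integrators to the $i$th chain, so that its linearization is $y^{(r)}=v$. Its small trajectories include every trajectory of (1) for which $\|x\|$ and $\|u\|_r$ are small.

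## 2. FINITE MEMORY PARAMETRIZATION

Let $\mathcal T$ be the set of bounded trajectories of the extension of order $r$. Let $\mathcal T_\delta$ consist of those with $\|\xi\|<\delta$, and let $\mathcal Y_\delta$ be the set of $\mathbb R^m$-valued signals with $\|y\|_r<\delta$.

**Theorem 2.1.** Let $(A,B)$ be controllable, $r\ge3\nu$, and $\theta=1-2\nu/r$. For every $L>0$ there are $\delta>\delta'>0$, $C<\infty$, and operators

$$\Phi:\mathcal T_\delta\to W^{r,\infty},\qquad \Psi:\mathcal Y_\delta\to\mathcal T$$

of memory $L$, with $\Phi0=0$ and $\Psi0=0$, such that:

(a) $\Psi\Phi\xi=\xi$ for $\xi\in\mathcal T_{\delta'}$, and $\Phi\Psi y=y$ for $y\in\mathcal Y_{\delta'}$.

(b) $\|\Phi\xi-\Phi\tilde\xi\|_r\le C\|\xi-\tilde\xi\|^\theta$ and $\|\Psi y-\Psi\tilde y\|\le C\|y-\tilde y\|_r^\theta$.

(c) $\Phi$ is Lipschitz into $W^{r-2\nu,\infty}$, and the original variables $(x,u)$ of $\Psi y$ are Lipschitz functions of $y$, with values in $L_\infty$.

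The constants do not depend on the time interval.

Constant signals give equilibria, and periodic signals give periodic trajectories. Small trajectories can be spliced exactly by splicing their signals. A trajectory functional $h$ becomes an unconstrained functional $h(\Psi y)$ in which each spline coefficient of $y$ acts on a short time interval only. Moreover, any two linearly controllable systems with the same number of inputs are locally equivalent, after extension, by operators of arbitrarily short memory.

Since $\theta>1/\sqrt2$ for $r\ge7\nu$, the next result makes the controllability hypothesis exact.

**Proposition 2.2.** Suppose that some extension of (1) has operators $\Phi,\Psi$ of finite memory with $\Psi\Phi\xi=\xi$ near $0$ and

$$\|\Phi\xi\|_r\le C\|\xi\|^\theta,\qquad\|\Psi y\|\le C\|y\|_r^\theta,\qquad\theta>1/\sqrt2 .$$

Then $(A,B)$ is controllable.

**Corollary 2.3.** Under the hypotheses of Theorem 2.1, for each $L>0$ the extension has a Hölder continuous projection operator $\mathcal P$ of memory $L$. It is defined on an $L_\infty$ ball of curves $(\alpha,\mu)$ with $\alpha$ continuous, takes values in $\mathcal T$, and fixes every sufficiently small trajectory.

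The lack of smoothness in Theorem 2.1 cannot be avoided entirely, even if one allows a loss of derivatives.

**Theorem 2.4.** Let $m=1$, let $f$ be analytic, and let $(A,B)$ be controllable. Suppose that, for some $r,s\ge1$, there are $C^\infty$ (Fréchet) maps

$$\Psi:W^{r,\infty}(\mathbb R)\to W^{s,\infty}(\mathbb R;\mathbb R^{n+1}),\qquad \Phi:W^{s,\infty}(\mathbb R;\mathbb R^{n+1})\to W^{1,\infty}(\mathbb R),$$

defined on balls about $0$, commuting with shifts, and of finite memory. Suppose that $\Psi0=0$, that each $\Psi y$ is a trajectory of (1), and that $\Phi\Psi y=y$ near $0$. Then (1) is static feedback linearizable near the origin.

The closest linearization results lie at the two extremes of memory. For pointwise transformations, Baratchart and Pomet (2009) show that continuity gains essentially nothing over smoothness. Baratchart et al. (2007) obtain a Grobman–Hartman theorem at a hyperbolic equilibrium, with a conjugacy that depends on the entire input history. The implicit function theorem of Gromov (1986, §2.3) solves underdetermined equations by operators of short range. It is the nearest precedent for Corollary 2.3, but it does not supply free coordinates with an inverse of short range.

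With an external clock, a parametrization of finite memory is elementary: cut time into blocks and solve a two-point problem on each. The difficulty is time invariance. The blocks must be determined by the trajectory, must survive the change made to it, and must behave well as the trajectory comes to rest. Reading block boundaries from the signal recalls the marker method of symbolic dynamics (Krieger, 1982). Our block lengths imitate the decomposition of Fefferman and Phong (1978).

Theorem 2.1 is local, its window is not causal, and its constants are far from practical. It replaces the infinite jet of the folklore conjecture by a short window, and so does not prove that conjecture literally.

The following sections establish that

- the extension differs from a chain of integrators by a term quadratic in the distance to the equilibria,
- this term can be removed by finitely many invertible, state triggered corrections, and
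- the result is Hölder continuous, while a $C^\infty$ version forces linearizability in the single-input analytic case.

## 3. NORMAL FORM CALCULATIONS

The following lemma is a form of pseudolinearization (Reboulet and Champetier, 1984; see also Hauser, 1991). Making the chains equally long removes any integrability condition.

**Lemma 3.1.** Let $(A,B)$ be controllable and $r>\nu$. A smooth local change of state and input takes the extension of order $r$ to

$$\dot z_j=z_{j+1}+N_j(z_0,\dots,z_\nu),\qquad 0\le j<r, \tag{2}$$

with $z_j\in\mathbb R^m$ and input $v=z_r$. Both $N$ and $DN$ vanish where $z_1=\dots=z_\nu=0$. The original $(x,u)$ are smooth functions of $z_0,\dots,z_\nu$.

**Proof:** Write the extension of order $\nu$ as $\dot X=F(X,U)$. Its linearization is $\dot X_j=X_{j+1}$ for $j<\nu-1$, and $\dot X_{\nu-1}=U$. By the implicit function theorem, its equilibria are $(\bar X(c),\bar U(c))$, with parameter $c=X_0$. Let $(A_c,B_c)$ be the linearizations there.

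The square matrix $[B_c,\dots,A_c^{\nu-1}B_c]$ is invertible for small $c$. Hence there is a unique smooth $C_c$ with

$$C_cA_c^jB_c=0\quad(j<\nu-1),\qquad C_c\bar X'(c)=I.$$

With $c=X_0$, define

$$\begin{aligned}
z_0&=c+C_c(X-\bar X(c)),\\
z_j&=C_cA_c^j(X-\bar X(c)),\qquad 1\le j<\nu,\\
z_\nu&=C_cA_c^\nu(X-\bar X(c))+C_cA_c^{\nu-1}B_c(U-\bar U(c)).
\end{aligned}$$

Since $A_c\bar X'+B_c\bar U'=0$, the differentials at an equilibrium are

$$dz_j=C_cA_c^j\,dX\quad(j<\nu),\qquad dz_\nu=C_cA_c^\nu\,dX+C_cA_c^{\nu-1}B_c\,dU.$$

Thus the $z_j$ are coordinates, and the equilibria form the set $z_1=\dots=z_\nu=0$. For $j<\nu$, the function $N_j=Dz_j\cdot F-z_{j+1}$ vanishes on that set, as does its differential $C_cA_c^j(A_c\,dX+B_c\,dU)-dz_{j+1}$.

Finally, put $z_{\nu+k}=z_\nu^{(k)}$ and $N_j=0$ for $j\ge\nu$. The variable $z_{\nu+k}$ equals an invertible matrix times $U^{(k)}$ plus terms of lower order, so these are again coordinates. ∎

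After multiplying by a cutoff, we may assume that $N$ is globally defined with bounded second derivatives. Then

$$|N|\le C|\hat z|^2,\qquad |DN|\le C|\hat z|,\qquad \hat z=(z_1,\dots,z_\nu). \tag{3}$$

Write $\zeta=(z,v)$, with $z=(z_0,\dots,z_{r-1})$, and write (2) as $\dot z=A_0z+B_0v+N(z)$. We call the system with $N=0$ the *chain*. Its trajectories are the curves $(y,\dot y,\dots,y^{(r)})$.

## 4. STATE TRIGGERED CORRECTIONS

Assume $r\ge3\nu$, and set

$$g=r-2\nu,\qquad \rho(z)=\max_{1\le j<r}|z_j|^{1/(r-j)} .$$

A trajectory is *$\varepsilon$-slow* if $\rho(z(t))\le\varepsilon$ for all $t$ and $\|v\|\le1$. No bound is imposed on $z_0$. Constants in this section and the next may depend on $m$, $r$ and $N$.

**Proposition 4.1.** For all small $\varepsilon$ there are operators $\Theta$ and $\Theta^-$ of memory $C\varepsilon$ with the following properties. The first takes $\varepsilon$-slow trajectories of the chain to trajectories of (2), and the second takes $\varepsilon$-slow trajectories of (2) to trajectories of the chain. Each inverts the other whenever the composition is defined. For either operator $\Gamma$, the curve $\Gamma\zeta-\zeta$ is continuous, and

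$$|(\Gamma\zeta-\zeta)_j(t)|\le C\rho(z(t))^{g+r-j},\qquad0\le j\le r. \tag{4}$$

We will switch on $N$ in finitely many stages, each confined to disjoint boxes in state space. In each box, one coordinate serves as a clock.

**Boxes.** Let $(\Delta_hw)_j=h^{r-j}w_j$, so that $\rho(\Delta_hw)=h\rho(w)$. The substitution $z=\Delta_hw$, $t=hs$ preserves the chain and its input. Put

$$V=2^r,\qquad \eta=\frac1{100V},\qquad\mathcal A=\{w:1\le\rho(w)\le2\}.$$

Consider the indices $\beta=(h,a)$, where $h$ is an integer power of $2$ and $a\in\eta\mathbb Z^{mr}$ lies within $\eta/2$ of $\mathcal A$. The box of $\beta$ is

$$Q_\beta=\Delta_h\{w:|w-a|<0.2\}.$$

In the scaled variable $w$, the box lies within $1/4$ of one point of $\mathcal A$. Consequently

$$h/2\le\rho(z)\le3h\qquad(z\in Q_\beta). \tag{5}$$

Also, there are a sign, a level $1\le j<r$ and a component $i$ such that $\pm w_j^i\ge3/4$ throughout the box. Fix such a choice. Define the *clock* and the *gate* of $\beta$ by

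$$\tau(w)=\pm(w_{j-1}^i-a_{j-1}^i),\qquad \{w:\tau(w)=-2\eta,\ |w-a|<0.08\}.$$

By (5), intersecting boxes have scales within a factor $6$. Each box therefore meets a bounded number of others. Color the boxes greedily with $J=J(m,r)$ colors so that boxes of the same color are disjoint.

Choose a smooth $\chi\ge0$, supported in $|w|\le\eta$, with $\chi\ge1$ on $|w|\le\eta/2$. The sum of the functions $\chi(\Delta_h^{-1}z-a)$ is at least $1$ on $\{\rho>0\}$. Dividing by it gives a partition of unity $\varphi_\beta$ on that set. In the scaled coordinates of any box, the derivatives of these functions are uniformly bounded. Define

$$N^k=N\sum_{\operatorname{color}(\beta)\le k}\varphi_\beta,\qquad 0\le k\le J,$$

with $N^k=0$ where $\rho=0$. Let $\Sigma_k$ be (2) with $N^k$ in place of $N$. Then $\Sigma_0$ is the chain and $\Sigma_J$ is (2).

In a box of scale $h\le1/3$, the system $\Sigma_k$ reads

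$$w'=A_0w+B_0v+M^k(w),\qquad M^k_j(w)=h^{-(r-j-1)}N^k_j(\Delta_hw).$$

There $|\hat z|\le Ch^{r-\nu}$, and $N$ depends only on $z_0,\dots,z_\nu$. So (3) gives

$$\|M^k\|_{C^1}\le Ch^{-(r-1)}h^{2(r-\nu)}\le Ch^g. \tag{6}$$

This is where the extra integrators are used: the nonlinearity is small even on the time scale $h$.

We only use scales $h\le h_*$, where $h_*$ is small enough for the requirements below. First require $|M^k|\le1/4$. Inside a box, every trajectory of every $\Sigma_k$ with $\|v\|\le2$ then satisfies

$$|w'|\le V,\qquad \tfrac{d}{ds}\tau(w)\ge\tfrac12. \tag{7}$$

If such a trajectory is on the gate of $\beta$ at time $t_0$, we call $[t_0,t_0+8\eta h]$ a *block* of $\beta$.

**Lemma 4.2.** For such a trajectory:

(i) During a block of $\beta$, we have $|w-a|<0.16$ and the clock is strictly increasing.

(ii) If $z(t)\in\operatorname{supp}\varphi_\beta$, then $t$ lies in a block of $\beta$ whose initial point satisfies $|w-a|\le0.07$.

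(iii) Distinct blocks of the same color are disjoint.

**Proof:** Part (i) follows from (7), since $8\eta V=0.08$.

On the support we have $|w-a|\le\eta$ and $|\tau|\le\eta$. Backward in time, the clock reaches $-2\eta$ within scaled time $6\eta$, while $w$ moves by at most $0.06$. This proves (ii).

Blocks of different boxes of one color are disjoint because the boxes are. A second block of the same box cannot start during the first, because the clock is increasing. ∎

**Correction on one block.** By controllability of the chain, there is a smooth matrix function $b$, compactly supported in $(0,8\eta)$, with

$$\int_0^{8\eta}e^{(8\eta-s)A_0}B_0b(s)\,ds=I .$$

For bounded $e$ on $[0,8\eta]$, put $c=-\int_0^{8\eta}e^{(8\eta-s)A_0}e(s)\,ds$. The solution of

$$d'=A_0d+B_0bc+e,\qquad d(0)=0,$$

then satisfies $d(8\eta)=0$. The map $\mathcal Ge=(d,bc)$ is linear and bounded from $L_\infty$ to the Lipschitz curves that vanish at both endpoints.

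Let $(w,v)$ be a trajectory of $\Sigma_{k-1}$ on a block of color $k$, with $\|v\|\le3/2$. Consider the equation

$$(w^+,v^+)-(w,v)=\mathcal G\big[M^k(w^+)-M^{k-1}(w)\big]. \tag{8}$$

For small $h_*$, (6) makes its state part a contraction on the ball $\|w^+-w\|\le0.04$. This ball stays in the box by Lemma 4.2(i). So (8) has a unique solution there, and it has the following properties.

1. $(w^+,v^+)$ is a trajectory of $\Sigma_k$ with the same initial and final states as $(w,v)$.
2. The correction $(w^+-w,v^+-v)$ has size and Lipschitz constant at most $Ch^g$. We require $Ch_*^g\le1/(2J)$.
3. The correction depends only on $w$. In the supremum norm it is a Lipschitz function of $w$, with constant $Ch^g$.
4. The correction is zero if the block does not meet $\operatorname{supp}\varphi_\beta$, since then $M^k=M^{k-1}$ along $w$.

Equation (8) is unchanged when $(w,v,k-1)$ and $(w^+,v^+,k)$ are exchanged. By Lemma 4.2(i), $w^+$ also stays within $0.16$ of $a$. Uniqueness shows that the same construction from $\Sigma_k$ to $\Sigma_{k-1}$ recovers $(w,v)$.

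**Proof of Proposition 4.1:** Let $\zeta$ be a trajectory of $\Sigma_{k-1}$ with $\rho\le h_*/2$ and $\|v\|\le3/2$. Define $\zeta^+=\Theta_k\zeta$ by applying (8) on every block of color $k$ and leaving $\zeta$ unchanged elsewhere.

*The result is a trajectory.* Blocks may accumulate at times when $\rho=0$. However, they are disjoint, and the state corrections vanish at their endpoints and have uniformly bounded derivatives. By dominated convergence, $z^+-z$ is the integral of the sum of those derivatives. On the blocks, $\zeta^+$ solves $\Sigma_k$. Off the blocks, $z^+=z$ and $N^k(z)=N^{k-1}(z)$ by Lemma 4.2(ii). Hence $\zeta^+$ solves $\Sigma_k$ almost everywhere. The whole correction is continuous, since its size on a block tends to zero with the length of the block.

*The blocks are preserved.* Off the blocks and at their initial times, $z^+=z$. During a block, Lemma 4.2(i) applies to $z^+$, so $z^+$ meets no further gate of color $k$. Thus $\zeta^+$ has exactly the same blocks of color $k$ as $\zeta$. The reverse construction $\Theta_k^-$ therefore inverts $\Theta_k$, and conversely.

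*Composition.* By (5), one stage changes $\rho(z(t))$ by at most a factor $6$. It changes $v$ by at most $1/(2J)$. If $6^J\varepsilon\le h_*/2$, then

$$\Theta=\Theta_J\cdots\Theta_1,\qquad\Theta^-=\Theta_1^-\cdots\Theta_J^-$$

are defined on $\varepsilon$-slow trajectories. Undoing the scaling in property 2 and summing over the stages gives (4).

*Memory.* Every box that is visited has $h\le\ell:=2\cdot6^J\varepsilon$. A block containing $t$, enlarged by $\eta h$ at both ends, lies in $[t-\ell,t+\ell]$. Each stage therefore uses only this window, and on a bounded interval it shortens the domain by $\ell$ at each end. Nothing in the construction refers to absolute time. Hence both compositions have memory $J\ell$. ∎

## 5. CONTINUITY

A small change in the state can shift a short block by much of its length. The smallness of the correction on that block compensates for this.

**Proposition 5.1.** Let $\Gamma$ be $\Theta$ or $\Theta^-$. Let $\zeta,\tilde\zeta$ be in its domain, with $\|\zeta-\tilde\zeta\|=\delta\le1$. Then

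$$\big\|(\Gamma\zeta-\zeta)_j-(\Gamma\tilde\zeta-\tilde\zeta)_j\big\|\le
\begin{cases}C\delta,&0\le j\le g,\\ C\delta^{g/r},&g<j\le r.\end{cases}$$

**Proof:** Assume $\delta>0$. Put $\sigma=\delta^{1/r}$ and $q(t)=\max\{\sigma,\rho(z(t))\}\le1$, computed from the original $\zeta$. From now on, let $\zeta,\tilde\zeta$ denote the two trajectories entering a given stage, and let $d,\tilde d$ be their corrections at that stage. We show that

$$|z_j-\tilde z_j|\le K\delta q^{-j}\qquad(j<r) \tag{9}$$

implies

$$|d_j-\tilde d_j|\le C_K\,\delta q^{g-j}\qquad(j\le r). \tag{10}$$

Initially (9) holds with $K=1$, and (10) propagates it to the next stage with a larger $K$. Summing (10) over the $J$ stages proves the proposition, because $\sigma\le q\le1$ and $\delta\sigma^{g-r}=\delta^{g/r}$.

By (9), $|z_j-\tilde z_j|\le K\sigma^{r-j}$, so $|\rho(z)-\rho(\tilde z)|\le K\sigma$. Earlier stages changed $\rho$ by a bounded factor. Hence both $\max\{\sigma,\rho(z)\}$ and $\max\{\sigma,\rho(\tilde z)\}$ are comparable to $q$. Fix $t$ and a large constant $K'$.

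*Case $q(t)\le K'\sigma$.* Each correction is at most $Cq^{g+r-j}\le CK'^r\delta q^{g-j}$, which gives (10).

*Case $q(t)>K'\sigma$.* There is nothing to prove if both corrections vanish at $t$. Otherwise, $t$ lies in a block of one of the trajectories that meets the corresponding $\operatorname{supp}\varphi_\beta$. The argument is the same for either trajectory, so say it is $\zeta$. For large $K'$, the scale $h$ of this block is comparable to $q(t)$.

Use scaled time, with the block equal to $[0,8\eta]$. By Lemma 4.2(ii) and (7), we have $|w(0)-a|\le0.07$ and $|w-a|\le0.16$ on $[-\eta,9\eta]$. On that interval $q$ is at least a constant times $h$, so (9) gives

$$|w-\tilde w|\le e:=C\delta h^{-r}\le C'K'^{-r}.$$

The constants here do not depend on $K'$. For large $K'$, the curve $\tilde w$ is therefore in the box on $[-\eta,9\eta]$. By (7), its clock crosses $-2\eta$ exactly once there, at a time $|\tilde s|\le2e$, and

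$$|\tilde w(\tilde s)-a|\le0.07+(1+2V)e<0.08 .$$

So $\tilde s$ starts a block of $\tilde\zeta$. No other block of this color meets $[0,8\eta]$, by disjointness of the boxes and monotonicity of the clock.

The arcs $w$ and $\tilde w(\tilde s+\cdot)$ differ by at most $(1+2V)e$. By property 3, their corrections differ by at most $Ch^ge$. By property 2, shifting a correction by $\tilde s$ changes it by at most $Ch^ge$. In the original variables,

$$|d_j(t)-\tilde d_j(t)|\le Ch^{g+r-j}e\le C\delta h^{g-j},$$

which is (10). ∎

**Proof of Theorem 2.1:** Use the coordinates of Lemma 3.1, which act on curves pointwise. Choose $\varepsilon$ with $C\varepsilon\le L$, and define

$$\Psi y=\Theta(y,\dot y,\dots,y^{(r)}),\qquad\Phi\zeta=(\Theta^-\zeta)_0 .$$

Small trajectories are $\varepsilon$-slow. By (4), their images are small, so the cutoff of $N$ has no effect and the compositions in (a) are defined for small $\delta'$. Proposition 4.1 gives (a). Proposition 5.1 gives (b), since $g/r=\theta$. It also gives (c), since $(x,u)$ depend only on $z_0,\dots,z_\nu$ and $\nu\le g$. ∎

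Propositions 4.1 and 5.1 do not require $z_0$ to be small. For example, the ball and beam $\ddot p=b(p\dot\phi^2-g_0\sin\phi)$, $\ddot\phi=u$ has the form (2), with $z_0=p$, $z_2=-bg_0\sin\phi$, and the single nonlinear term

$$N_1=\frac{bz_0z_3^2}{b^2g_0^2-z_2^2}.$$

One chart thus covers all sufficiently slow motions along a beam of any given length.

**Proof of Corollary 2.3:** Work in the coordinates (2), with $\Theta$ and $\Theta^-$ of memory $L$. For a small curve $\xi=(\alpha,\mu)$, let $\xi^t$ be the trajectory on $[t-2L,t+2L]$ with input $\mu$ and state $\alpha(t)$ at time $t$. Put

$$(\mathcal E\xi)(t)=\xi(t)+(\Theta^-\xi^t-\xi^t)(t).$$

By Gronwall's inequality and Propositions 4.1 and 5.1, the added term is continuous in $t$ and Hölder continuous in $\xi$. On trajectories, $\mathcal E=\Theta^-$.

Next choose a smooth matrix function $W$, compactly supported in $(0,L)$, such that $\dot Z=A_0Z+B_0W$ takes $Z(0)=I$ to $Z(L)=0$. Extend $Z$ by zero. With $e=\dot\alpha-A_0\alpha-B_0\mu$ as a distribution, set

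$$\Pi(\alpha,\mu)=(\alpha-Z*e,\ \mu-W*e).$$

Moving the derivative onto the kernels shows that $\Pi$ is bounded on $L_\infty$. Its values are trajectories of the chain, and it fixes those trajectories. Hence $\mathcal P=\Theta\,\Pi\,\mathcal E$ has the required properties, with memory $4L$. Since $L$ is arbitrary, the result follows. ∎

**Proof of Proposition 2.2:** Let the memory be $L$. If $(A,B)$ is not controllable, choose a complex $p\ne0$ with $p^TA=\lambda p^T$ and $p^TB=0$, and a real $x_0$ with $p^Tx_0\ne0$.

Let $\xi$ be the unforced trajectory of the extension on $[-4L-4,4L+4]$ with $x(0)=\epsilon x_0$ and the added states zero. Then $\|\xi\|=O(\epsilon)$. Take a smooth cutoff $\chi$ equal to $1$ for $t\le L+1$ and to $0$ for $t\ge L+2$.

The trajectory $\Psi(\chi\Phi\xi)$ agrees with $\xi$ near $t=0$, vanishes for $t\ge2L+2$, and has norm $O(\epsilon^{\theta^2})$. Along it,

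$$\tfrac d{dt}\,p^Tx=\lambda p^Tx+O(\epsilon^{2\theta^2}).$$

Integrating backward from $2L+2$ gives $\epsilon|p^Tx_0|=O(\epsilon^{2\theta^2})$. This is impossible as $\epsilon\to0$, since $2\theta^2>1$. ∎

## 6. SMOOTH CHARTS

We use the theorem of supports of Titchmarsh and Lions (Hörmander, 1990, Theorem 4.3.3). For nonzero compactly supported distributions on $\mathbb R$, it says that the convex hull of $\operatorname{supp}(K*K')$ is the sum of the convex hulls of the two supports. The last step of the proof is the integrability argument of Aranda-Bricaire et al. (1995).

**Proof of Theorem 2.4:** *The linearized flat output.* Along a smooth trajectory whose jets are near the origin, write the linearization as $\dot z=A(t)z+B(t)v$. Following Silverman (1966), put $B_{(0)}=B$ and $B_{(k+1)}=AB_{(k)}-\dot B_{(k)}$. Define a row vector $\omega$ by

$$\omega B_{(k)}=0\quad(k<n-1),\qquad\omega B_{(n-1)}=1.$$

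It is an analytic function on the space $\mathcal J$ of jets $(x,u,\dots,u^{(n-1)})$, near the origin.

For $\vartheta=\omega z$, the quantities $\vartheta,\dots,\vartheta^{(n-1)}$ are independent linear functions of $z$, and $\vartheta^{(n)}$ equals $v$ plus a linear function of $z$. Therefore $(z,v)=R\vartheta$, where $R$ is a differential operator of order $n$ whose coefficients are analytic in the jets of the trajectory.

*Formal expansion.* Fix a real trigonometric polynomial $y$, and expand at $\epsilon y$ in powers of $\epsilon$. The derivatives of $\Psi$ and $\Phi$ at $0$ commute with shifts. After complexification, they take exponentials to multiples of the product exponential. The Taylor series of $\Psi(\epsilon y)$ is thus a formal trajectory with trigonometric polynomial coefficients, along which $\omega$ and $R$ can be evaluated. Define formal series of scalar operators by

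$$\mathcal U=\omega\,D\Psi_x(\epsilon y),\qquad \mathcal V=D\Phi(\Psi(\epsilon y))\,R,$$

where $\Psi_x$ is the state part of $\Psi$. Since $R\,\mathcal U=D\Psi(\epsilon y)$, we have $\mathcal V\mathcal U=I$.

By shift invariance, on smooth functions these series have the form

$$\mathcal U=\sum_{k\ge0}\epsilon^k\sum_\lambda e^{i\lambda t}\,U_{k,\lambda}*,\qquad \mathcal V=\sum_{k\ge0}\epsilon^k\sum_\lambda e^{i\lambda t}\,V_{k,\lambda}* ,$$

with finitely many real frequencies $\lambda$ for each $k$. The kernels are distributions supported in one fixed interval, by finite memory. Their orders are at most $r$ and $s+n$ respectively, because the derivatives of $\Psi$ and $\Phi$ are bounded multilinear maps.

For $k=0$ there are single kernels $U_0,V_0$, independent of $y$, whose convolution is the Dirac mass at $0$. By the theorem of supports, they are supported at points $t_*$ and $-t_*$. Orders add for such distributions, so both are nonzero multiples of Dirac masses.

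*Every kernel is a multiple of a Dirac mass.* Let $\operatorname{val}K$ denote either $\max\operatorname{supp}K$ or $-\min\operatorname{supp}K$. This quantity is additive under convolution, is unchanged by multiplication by exponentials, and is bounded above on our kernels. A finite sum in which one term has strictly the largest value is nonzero.

We claim that no nonzero kernel of $\mathcal U$ has larger value than $U_0$, and likewise for $\mathcal V$. Suppose otherwise, and take a small $\gamma>0$. In each series, select a kernel that maximizes $\operatorname{val}-\gamma k$, breaking ties by the largest $k$ and then the largest $\lambda$. For small $\gamma$, at least one of the two selected indices $(k,\lambda)$, $(k',\lambda')$ has positive first entry.

The kernel of $\mathcal V\mathcal U$ with index $(k+k',\lambda+\lambda')$ is a finite sum of convolutions, with the factors from $\mathcal V$ multiplied by exponentials. In this sum the selected pair has strictly the largest value. That kernel is therefore nonzero, contradicting $\mathcal V\mathcal U=I$. This proves the claim.

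Hence all kernels of $\mathcal U$ are supported at $t_*$, and all those of $\mathcal V$ at $-t_*$. Repeat the argument with $\operatorname{val}$ equal to the order. It shows that all kernels have order zero. Thus $\mathcal U$ is a shift by $t_*$ followed by a multiplication.

*Integrability.* Let $\mathcal Y$ be a finite-dimensional space of real trigonometric polynomials that realizes all $(2n-1)$-jets at $-t_*$. Taking the jet at $t=0$ of the Taylor series of $\Psi$ defines a formal map $j:\mathcal Y\to\mathcal J$. Its linear part is onto, because $D\Psi(0)$ is $R$ at the equilibrium composed with a nonzero multiple of a shift.

Regard $\omega\,dx$ as a one-form $\Omega$ on $\mathcal J$. The preceding step shows that $j^*\Omega$ is a formal scalar multiple of the differential of $y\mapsto y(-t_*)$. Therefore $j^*(\Omega\wedge d\Omega)=0$. Since $j$ is a formal submersion, the Taylor series of $\Omega\wedge d\Omega$ vanishes. By analyticity, so does the form itself near the origin.

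The Frobenius theorem gives $\Omega=a\,d\phi$ with $a(0)\ne0$. As $\Omega$ has only $dx$ components, $\phi$ is a function of $x$ alone. The variation of the output $\phi(x)$ is $\vartheta/a$. Its derivatives of order less than $n$ do not involve $v$, and its $n$th derivative contains $v/a$. By induction, $\phi,\dot\phi,\dots,\phi^{(n-1)}$ are functions of $x$ alone, and $\partial\phi^{(n)}/\partial u\ne0$. Their differentials at the origin are independent, since $\vartheta,\dots,\vartheta^{(n-1)}$ are. These functions, together with the new input $\phi^{(n)}$, linearize (1). ∎
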